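# Optimal Calibration for Counterfactual Evaluation of Fixed and Adaptive Observation Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many completely observed trajectories are needed to evaluate observation protocols that have not been deployed. The trajectory is centred Gaussian with an arbitrary unknown covariance, and the target is any known function of it with bounded kurtosis. For protocols that take $d$ of $N\ge 2d$ available measurements, order $d\log(N/d)/\varepsilon^2$ trajectories are necessary and sufficient to estimate the Bayes-optimal $R^2$ of every fixed protocol within $\varepsilon$. For adaptive protocols with unrestricted decision rules, the necessary and sufficient order is $d^2\log(N/d)/\varepsilon^2$. Neither number depends on the length of the trajectory, the conditioning of its covariance or the smoothness of the target. The estimator produces exact posterior replicates by mixing the calibration trajectories, and the Brascamp–Lieb inequality shows that these mixtures concentrate like independent units. In contrast, deploying a protocol and recording only its measurements and labels need not reveal its own value at any sample size independent of the trajectory length.

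## 1 Introduction

A study that predicts a summary of a long trajectory must decide which parts of the trajectory to measure. Zhang (2026a) scores an observation protocol by the population $R^2$ of the best predictor based on its measurements. That paper shows that data from one protocol need not determine the value of another, and proposes observing a small calibration cohort densely. The remaining question is how large this cohort must be.

Dense observation is the expensive part of such a study. A sleep or cardiac-rhythm database may contain a hundred subjects with thousands of time points each, so the covariance of the trajectory cannot be estimated accurately. Targets such as time above a threshold or the length of the longest episode are discontinuous functions of the whole record. The protocol may also be adaptive, as when a suspicious reading triggers further monitoring.

Existing results do not settle the question. The calibration rates of Zhang (2026a, Section 4) concern fixed protocols and additive targets on a fixed grid. Their constants depend on the covariance and its conditioning, and their worst-case order for threshold targets is $m^{-1/4}$ from $m$ trajectories. No lower bound is given. General results on functionals of a covariance require smoothness (Koltchinskii, 2021). Results on sequential decisions under a learned prior treat particular decision rules (Wang et al., 2018) or require the whole prior to be accurate in total variation (Simchowitz et al., 2021).

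We give the minimax answer for complete calibration trajectories. For bounded target kurtosis, a small fixed failure probability and protocols using at most $d$ of $N\ge2d$ measurements, the required cohort sizes are as follows.

| Values estimated within $\varepsilon$ | Order of cohort size | Status |
|---|---|---|
| One fixed protocol | $d+\varepsilon^{-2}$ | sufficient (Theorem 2) |
| All fixed protocols | $d\log(N/d)\,\varepsilon^{-2}$ | necessary and sufficient (Theorems 2 and 7) |
| All adaptive protocols, $d\ge3$ | $d^2\log(N/d)\,\varepsilon^{-2}$ | necessary and sufficient (Theorems 3 and 7) |

The second row is the familiar rate of subset selection in linear regression. Here it holds for the Bayes risk of an arbitrary nonlinear target of a possibly infinite-dimensional trajectory. The third row covers all measurable decision rules at once, and shows that adaptivity costs exactly one further factor of $d$.

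Section 2 states the problem and Section 3 constructs the estimator. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses earlier work, and Sections 7 and 8 discuss scope and conclude. Full proofs are in the appendices. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 Problem Formulation and Protocol Value

### 2.1 Trajectories and Targets

Let $Z\sim\mathcal N(0,K)$ take values in $\mathbb R^p$. The covariance $K$ is unknown and may be singular. We allow $p=\infty$. This covers continuous paths, which are encoded by their values at rational times together with any window averages that may be measured.

The target is $\Theta=f(Z)$ for a known Borel function $f$. We assume only that
$$
V=\operatorname{Var}(\Theta)\in(0,\infty),\qquad \kappa=\mathbb E(\Theta-\mathbb E\Theta)^4/V^2<\infty .
$$
The temporal aggregates $\sum_j\omega_jg(Z_j)$ of Zhang (2026a) are examples. The mean target has $\kappa=3$, and every target with values in $[0,1]$, including an occupation time, has $\kappa\le1/V$. The estimator uses neither $V$ nor $\kappa$.

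### 2.2 Fixed and Adaptive Protocols

The catalogue contains $N$ actions. Action $a$ returns $Y_a=\ell_a^\top Z+\varepsilon_a$, where $\ell_a$ is known and has finitely many non-zero entries. The noises are centred Gaussian, independent of each other and of $Z$, with known variances that may be zero. Repetitions are listed as separate actions.

A *feasible family* $\Pi$ is any collection of action sets of size at most $d$ that contains $\varnothing$, where $d\ge1$. It may encode a cost budget. The family $\Pi_d$ of all such sets satisfies $\log|\Pi_d|\le d\log(eN/d)$ for $d\le N$.

A *fixed protocol* is a set $S\in\Pi$. An *adaptive protocol* $\pi$ is a Borel rule that, given the readings so far, either stops or chooses a new action. Its final set $S_\pi$ must belong to $\Pi$ whatever the readings. We write $\mathcal A(\Pi)$ for the class of all adaptive protocols, which includes the fixed ones, and $H_\pi=(S_\pi,Y_{S_\pi})$ for the *record*. A protocol acts only on readings it has taken, so there are Borel sets $A_{\pi,S}$ with
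$$
\{S_\pi=S\}=\{Y_S\in A_{\pi,S}\}. \tag{1}
$$
The law of $Z$ given $H_\pi=(S,y)$ is therefore its law given $Y_S=y$.

### 2.3 Protocol Value and Calibration Data

The Bayes risk and the value of a protocol are
$$
R(\pi)=\mathbb E\operatorname{Var}(\Theta\mid H_\pi),\qquad
\mathcal I(\pi)=\frac{\operatorname{Var}\{\mathbb E(\Theta\mid H_\pi)\}}{V}=1-\frac{R(\pi)}{R(\varnothing)} .
$$
Let $Z'$ be a posterior replicate, that is, a conditionally independent copy of $Z$ given $H_\pi$. Then $D=\frac12\{f(Z)-f(Z')\}^2$ satisfies
$$
\mathbb ED=R(\pi),\qquad \mathbb ED^2\le\sigma^2:=4\kappa V^2, \tag{2}
$$
where the inequality is Minkowski's in $L^4$.

The calibration data are $m\ge4d$ independent copies of $Z$, stored as the rows of $\mathbf Z$. Applying every action to every row, with simulated noise, gives an $m\times N$ matrix $\mathbf Y$. The rows of $(\mathbf Z,\mathbf Y)$ are independent copies of $(Z,Y)$. We write $\mathbf Y_S$ for the columns indexed by $S$, and $P_S$ for the orthogonal projection of $\mathbb R^m$ onto their span.

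## 3 Calibration by Random Mixing

Substituting an estimated covariance into the value formula can fail when $p$ is large. Let $Z_0,\dots,Z_n$ be independent standard normals, and let $\Theta$ be proportional to $Z_0^2+n^{-1/2}\sum_{j\ge1}Z_j^2$. Observing $Z_0$ has value $1/2$. Squared sample correlations have mean $1/m$, however, and the value computed from the sample correlation matrix tends to $1/m$ as $n\to\infty$. We estimate (2) directly instead.

### 3.1 Mixed Units and Exact Replicates

For $u\in\mathbb R^m$, put $Z^u=\mathbf Z^\top u$ and $Y^u=\mathbf Y^\top u$. For a fixed unit vector $u$, the *mixed unit* $(Z^u,Y^u)$ has exactly the law of $(Z,Y)$. Its label $f(Z^u)$ can be computed because $f$ is known. To obtain a replicate, we choose a second unit vector that is orthogonal to $u$ and gives the same readings.

**Algorithm 1 (One replicate draw for a protocol $\pi$).**

1. Draw $u$ uniformly from the unit sphere of $\mathbb R^m$.
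2. Run $\pi$ on $Y^u$. Let $S$ be its final set, and put $h=\|P_Su\|^2$.
3. If $h>1/2$, set $u'=u$. Otherwise draw a uniform unit vector $\zeta$ orthogonal to $u$ and to the range of $P_S$, and set
$$
u'=P_Su-\frac{h}{1-h}(u-P_Su)+\sqrt{\frac{1-2h}{1-h}}\;\zeta .
$$
4. Return $D=\frac12\{f(Z^u)-f(Z^{u'})\}^2$.

When $h\le1/2$, the vectors $u,u'$ are orthonormal and $Y_S^u=Y_S^{u'}$. For a fixed protocol, conditionally on $(\mathbf Y_S,u,u')$, the two mixed trajectories are then independent draws from the true posterior, although $K$ is unknown (Appendix A.2).

We write $\widehat{\mathbb E}_\pi$ for expectation over Algorithm 1 with the calibration data held fixed.

### 3.2 Concentration of Mixed Units

All mixed units come from the same $m$ trajectories, so they are dependent. The next lemma shows that their average obeys the same Bernstein-type bound as an average of $1/\lambda$ independent units. For a uniform unit vector, $1/\lambda=m$.

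**Lemma 1 (Concentration under mixing).** *Let $\Xi$ and $G$ be $m\times n$ and $k\times n$ arrays of independent standard normals, with $n\le\infty$. Let $\nu$ be a finite measure on $m\times k$ matrices $U$ with orthonormal columns, and suppose that $\int UU^\top d\nu\preceq\lambda I$ with $\lambda>0$. For a measurable function $\varphi$ with values in $[0,M]$, put $v(U)=\mathbb E\varphi(U,G)$ and $w(U)=\mathbb E\varphi(U,G)^2$. Then, for either sign,*
$$
\mathbb E\exp\left(\frac1{\lambda M}\int\Big[\pm\{\varphi(U,U^\top\Xi)-v(U)\}-\frac{w(U)}M\Big]d\nu(U)\right)\le1 .
$$

The lemma follows from the geometric Brascamp–Lieb inequality (Appendix A.1). It involves neither the dimension $n$ nor any regularity of $\varphi$.

### 3.3 The Value Estimator

For a trimming level $\alpha>0$, define
$$
\widehat R(\pi)=\sup_{M\ge0}\big\{\widehat{\mathbb E}_\pi(D\wedge M)-\alpha M\big\},\qquad
\widehat{\mathcal I}(\pi)=\Big\{1-\widehat R(\pi)/\widehat R(\varnothing)\Big\}_+ , \tag{3}
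$$
with $\widehat{\mathcal I}=0$ if $\widehat R(\varnothing)=0$. Thus $\widehat R(\pi)$ is the mean output of Algorithm 1 after the largest $\alpha$-fraction of outputs is set to zero. It can be approximated to any accuracy by repeated draws, each of which needs one run of the protocol, one projection and two evaluations of $f$.

## 4 Uniform Value Error and Selection Regret

For $\delta\in(0,1)$, put
$$
L=\log\frac{10|\Pi|}{\delta},\qquad
\rho_{\rm fix}=\sqrt{\frac Lm},\qquad
\rho_{\rm ad}=\sqrt{\frac{d(d+L)}m}.
$$
The universal constant $C_0$ below is fixed in Appendix B.3.

### 4.1 Fixed Protocols

**Theorem 2 (Uniform error for fixed protocols).** *Let $m\ge4d$ and $\alpha=C_0\rho_{\rm fix}^2$. For every covariance, target and catalogue in Section 2, with probability at least $1-\delta$,*
$$
\max_{S\in\Pi}\big|\widehat{\mathcal I}(S)-\mathcal I(S)\big|\le C\sqrt\kappa\,\rho_{\rm fix}.
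$$

*Proof idea.* Conditionally on $\mathbf Y_S$, Lemma 1 for pairs compares the mean of $D$ with the true posterior variance averaged over mixed readings. Lemma 1 for single vectors compares that average with $R(S)$. Trimming controls the tails. The proof is in Appendix B.

For a single protocol, the error is of order $m^{-1/2}$ as soon as $m\ge4d$, with no further dependence on $d$. Threshold targets have this rate even when correlations approach $\pm1$.

### 4.2 Adaptive Protocols

A union bound over protocols is unavailable for $\mathcal A(\Pi)$, since each decision may be an arbitrary function of the earlier readings. Nevertheless, only the number of possible final sets matters.

**Theorem 3 (Uniform error for all adaptive protocols).** *Let $m\ge4d$ and $\alpha=C_0\rho_{\rm ad}^2$. For every covariance, target and catalogue in Section 2, with probability at least $1-\delta$,*
$$
\sup_{\pi\in\mathcal A(\Pi)}\big|\widehat{\mathcal I}(\pi)-\mathcal I(\pi)\big|\le C\sqrt\kappa\,\rho_{\rm ad}.
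$$

The proof needs to limit how much an adaptive rule can exploit covariance error. Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

**Lemma 4 (Stability of adaptive records).** *Let $\Sigma,\Sigma'$ be $N\times N$ covariance matrices whose principal submatrices satisfy $(1-\eta)\Sigma_S\preceq\Sigma'_S\preceq(1+\eta)\Sigma_S$ for all $S\in\Pi$, with $\eta\le1/2$. For every $\pi\in\mathcal A(\Pi)$, the laws of $H_\pi$ under $Y\sim\mathcal N(0,\Sigma)$ and $Y\sim\mathcal N(0,\Sigma')$ satisfy $\mathsf H^2\le\frac32d\eta^2$.*

*Proof idea for Theorem 3.* For each set $S$ and each $u$, Lemma 1 controls the error in the posterior variance at the readings $Y_S^u$. The effective sample size is of order $1/(\|P_Su\|^2+1/m)$. Maximising over $S$ before integrating over $u$ gives one envelope for all protocols. An adaptive choice of $S$ cannot raise the mean of $\|P_Su\|^2$ above $d/m$. Lemma 4 then replaces the law of the mixed record by the true law. The details are in Appendices A.3, A.4 and B.

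### 4.3 Selection and Prediction

**Corollary 5 (Selection regret).** *On the event of Theorem 3, let $\mathcal A_0\subseteq\mathcal A(\Pi)$ be any class, and let $\widehat\pi\in\mathcal A_0$ maximise $\widehat{\mathcal I}$ over it to within $\eta$. Then*
$$
\sup_{\pi\in\mathcal A_0}\mathcal I(\pi)-\mathcal I(\widehat\pi)\le C\sqrt\kappa\,\rho_{\rm ad}+\eta .
$$
*On the event of Theorem 2, the same holds for classes of fixed protocols with $\rho_{\rm fix}$.*

This follows by adding and subtracting the estimated values. A selected protocol also needs a predictor that attains its value, and mixed units can be used to train one.

**Theorem 6 (Transfer of predictors).** *Suppose that $f$ takes values in $[0,1]$. With probability at least $1-\delta$, simultaneously for all $\pi\in\mathcal A(\Pi)$ and all Borel predictors $\psi$ with values in $[0,1]$,*
$$
\Big|\widehat{\mathbb E}_\pi\{f(Z^u)-\psi(H_\pi)\}^2-\mathbb E\{\Theta-\psi(H_\pi)\}^2\Big|\le C\rho_{\rm ad},
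$$
*where the first record is that of the mixed unit.*

A protocol and predictor of any complexity may therefore be optimised jointly over the distribution of mixed units. Their risk on real units differs by at most $C\rho_{\rm ad}$.

## 5 Limits of Finite Calibration

### 5.1 Matching Lower Bounds

A selection rule may know the target and the catalogue and may use the calibration data in any way.

**Theorem 7 (Minimax lower bounds).** *Let $N\ge2d$ and $m\ge1$. Each of the following holds for some catalogue of $N$ noiseless point measurements and the target $\mathbf 1\{Z_0>0\}$, for which $\kappa=1$.*

*(i) For every rule selecting $\widehat S\in\Pi_d$, there is a correlation matrix under which, with probability at least $c$,*
$$
\max_{S\in\Pi_d}\mathcal I(S)-\mathcal I(\widehat S)\ge c\min\Big\{1,\sqrt{d\log(N/d)/m}\Big\}.
$$

*(ii) If $d\ge3$, there is a countable class $\mathcal A_0\subset\mathcal A(\Pi_d)$ such that, for every rule selecting $\widehat\pi\in\mathcal A_0$, there is a covariance under which, with probability at least $c$,*
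$$
\sup_{\pi\in\mathcal A_0}\mathcal I(\pi)-\mathcal I(\widehat\pi)\ge c\min\Big\{1,d\sqrt{\log(N/d)/m}\Big\}.
$$

*The same lower bounds hold for the uniform error of every value estimator over $\Pi_d$ and $\mathcal A(\Pi_d)$, respectively.*

*Proof idea.* In (i), one action in each of $d$ blocks is slightly more informative than the others, and the rule must find it. In (ii), the best action in each block depends on about $d/2$ earlier readings, so each action has order $d$ relevant unknown coefficients. The proof is in Appendix C.

Theorems 2 and 3 are thus optimal in $m$, $d$ and $N$ up to constants. The quadratic dependence on $d$ also persists when the rule may choose any feasible adaptive protocol.

**Theorem 8 (Unrestricted adaptive design).** *For every even $k\ge2$, there are a cost-constrained family $\Pi$, with $N=3k+1$ and $d=5k/2+1$, and a target with $\kappa=1$ for which the following holds. For every $m$, every rule selecting from $\mathcal A(\Pi)$ has, under some covariance, expected regret at least*
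$$
c\min\{1,d/\sqrt m\}-C/\sqrt d .
$$

Here $\log|\Pi|\le Cd$, so this matches Corollary 5 for $4d\le m\le cd^3$. Order $d$ trajectories suffice to find a near-optimal fixed protocol in this family, whereas a near-optimal adaptive one requires order $d^2$.

### 5.2 The Role of Complete Trajectories

The upper bounds use complete, noise-free calibration records. Neither requirement can simply be dropped.

**Proposition 9 (Weaker forms of calibration).** *Let $\Theta=p^{-1}\sum_j\mathbf 1\{Z_j>0\}$, and let measurements be noiseless.*

*(i) For even $p\ge8$, there is a class of correlation matrices, each with $\kappa=1$, with the following property. From $n$ independent copies of $(Z_1,Z_2,\Theta)$, no estimator of the value of observing $(Z_1,Z_2)$ has error below $1/2$ with probability above $\frac12+\frac{n^2}{2(p-4)}$ throughout the class.*

*(ii) Let $p=2$, and let the $m$ calibration trajectories be observed with additive $\mathcal N(0,I)$ noise. Every estimator of the value of observing $Z_1$ has error at least $cm^{-1/4}$ with probability at least $c$, under some correlation matrix with $\kappa\le2$.*

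In part (i), the protocol being evaluated is the one that was deployed. Its own labelled data do not reveal its value until $n$ is of order $\sqrt p$. By Theorem 2, a number of complete trajectories independent of $p$ does. Part (ii) shows that the exponent $1/4$ in Zhang (2026a) cannot be improved uniformly when calibration is noisy.

## 6 Related Work

### 6.1 Estimating Predictive Limits

The value criterion and the calibration problem are taken from Zhang (2026a), whose Gaussian value identity comes from Zhang (2026b). The replicate formula (2) is the pick-freeze formula of sensitivity analysis (Jansen, 1999). It normally requires sampling from a known conditional law. Nearest-neighbour substitutes avoid that requirement, with rates that deteriorate with dimension (Broto et al., 2020).

Kong and Valiant (2018) estimate the explained variance of linear models. They show that a sample proportional to the number of features is needed when the covariance is unrestricted, so a condition such as $m\ge4d$ is unavoidable. Koltchinskii (2021) obtains root-$m$ rates for smooth functionals of a covariance whose dimension is small relative to $m$. Theorem 2 treats a particular family of functionals, but needs neither smoothness nor a bound on dimension.

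### 6.2 Design and Policy Evaluation under a Learned Model

Sensor placement and longitudinal design optimise measurements under an assumed or estimated covariance (Krause et al., 2008; Ji and Müller, 2017). Von Kleist et al. (2025) evaluate a given acquisition policy from retrospective data. Uniform guarantees for policies commonly depend on the complexity of the policy class (Kearns et al., 1999), which is unrestricted in Theorems 3 and 6.

Wang et al. (2018) are closest in their use of data. They estimate a Gaussian prior from earlier sample paths and prove regret bounds for two Bayesian optimisation rules. Simchowitz et al. (2021) cover a broad class of algorithms, in terms of the total-variation error of the entire prior. That error cannot be made uniformly small when $p\gg m$.

### 6.3 Gaussian Mixing and Brascamp–Lieb Inequalities

Unit-norm combinations of Gaussian samples are an established device. They underlie unbiased estimation of normal densities (Ghurye and Olkin, 1969) and rotation tests (Langsrud, 2005). Geostatistical methods use them, with linear constraints, for conditional simulation from a specified model (Hu, 2000; Bárdossy and Hörning, 2016). The term random mixing comes from that literature.

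The inequality behind Lemma 1 is known (Ball, 1989; Barthe, 1998; Bennett et al., 2008), as is its continuous form (Barthe, 2004). Inequalities of this type have been used to obtain concentration for dependent sums (Gavinsky et al., 2015) and in randomised sketching (Mahabadi et al., 2026; Yang, 2026). Trimming is a standard way to handle heavy tails (Lugosi and Mendelson, 2021). The contributions here are the dimension-free estimator of Bayes risk built from these tools, its uniformity over adaptive protocols, and the matching lower bounds.

## 7 Discussion

The size of a calibration cohort can be planned from the measurement budget and the size of the catalogue. Refining a schedule increases $N$ and has only a logarithmic cost at a given accuracy. Allowing the schedule to react to readings is more expensive, because the effect of earlier readings on each later action must be learned.

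The results rely on a centred Gaussian trajectory and on a target that can be recomputed from a complete record. They are statistical guarantees, and maximising the estimated value remains a separate computational problem. We do not claim that the factor $\sqrt\kappa$ is optimal. Theorem 7 establishes the factor $\log(N/d)$ for uniform evaluation and for selection from a prescribed adaptive class. Whether it must multiply $d^2$ for selection from all adaptive protocols remains open.

## 8 Conclusion

For Gaussian trajectories, the values of all fixed protocols can be learned at rate $\sqrt{d\log(N/d)/m}$, and those of all adaptive protocols at rate $d\sqrt{\log(N/d)/m}$. Both rates are minimax optimal. They hold for every target of bounded kurtosis, including when the calibration cohort is far too small to estimate the covariance of the trajectory.

## Appendix A. Proofs for Random Mixing

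### A.1 Concentration under Mixing

We use the geometric Brascamp–Lieb inequality (see Bennett et al., 2008). If linear maps $B_i$ between Euclidean spaces and numbers $c_i>0$ satisfy $B_iB_i^\top=I$ and $\sum_ic_iB_i^\top B_i=I$, then for non-negative integrable $g_i$,
$$
\int\prod_ig_i(B_ix)^{c_i}\,dx\le\prod_i\Big(\int g_i\Big)^{c_i}.
$$
Multiplying each function by the standard Gaussian density gives the same inequality for standard Gaussian measures. In that form $\sum_ic_iB_i^\top B_i\preceq I$ suffices, because the deficit can be filled by rank-one maps carrying the constant function $1$. Taking $B_i\Xi=U_i^\top\Xi$, we obtain, for bounded $F_i\ge0$,
$$
\sum_ic_iU_iU_i^\top\preceq I\quad\Longrightarrow\quad
\mathbb E\prod_iF_i(U_i^\top\Xi)^{c_i}\le\prod_i\{\mathbb EF_i(G)\}^{c_i}. \tag{4}
$$
For $n=\infty$, apply (4) to the conditional expectations of $F_i$ given finitely many columns, and use martingale and bounded convergence.

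To prove Lemma 1, rescale $\nu$ and $\lambda$ together so that $\nu$ is a probability measure. Put
$$
b(U,x)=\pm\{\varphi(U,x)-v(U)\}/M-w(U)/M^2 .
$$
Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm\varphi/M}\le\exp(\pm v/M+w/M^2)$, and hence $\mathbb Ee^{b(U,G)}\le1$.

Draw $U_1,U_2,\dots$ independently from $\nu$, independently of $\Xi$, and fix $\lambda'>\lambda$. Let $\Omega_r$ be the event $\sum_{i\le r}U_iU_i^\top\preceq r\lambda'I$. Conditioning on the $U_i$ and applying (4) with $c_i=1/(r\lambda')$ gives
$$
\mathbb E\Big[\mathbf 1_{\Omega_r}\exp\Big\{\frac1{r\lambda'}\sum_{i\le r}b(U_i,U_i^\top\Xi)\Big\}\Big]\le1 .
$$
By the strong law, almost surely $\mathbf 1_{\Omega_r}\to1$ and the average of the $b(U_i,U_i^\top\Xi)$ tends to $\int b(U,U^\top\Xi)\,d\nu$. As $b$ is bounded, we may let $r\to\infty$ and then $\lambda'\downarrow\lambda$. ∎

By Markov's inequality, for each sign, with probability at least $1-e^{-L}$,
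$$
\pm\int\{\varphi(U,U^\top\Xi)-v(U)\}\,d\nu\le\frac1M\int w\,d\nu+\lambda ML . \tag{5}
$$

### A.2 Replicates for a Fixed Protocol

Fix $S$, and put $u_0=P_Su$ and $h=\|u_0\|^2$. If $h\le1/2$, then $P_Su'=u_0$ and
$$
\|u'\|^2=h+\frac{h^2}{1-h}+\frac{1-2h}{1-h}=1,\qquad u^\top u'=h-h=0 .
$$
Given $u_0$, both $u-u_0$ and $u'-u_0$ have length $\sqrt{1-h}$, and their laws are invariant under orthogonal maps of $\ker P_S$. Thus $u$ and $u'$ have the same conditional law. For $U=(u,u')$ and $h\le1/2$,
$$
\widehat{\mathbb E}_S(UU^\top\mid u_0)=2u_0u_0^\top+\frac{2(1-h)}{m-\operatorname{rank}P_S}(I-P_S)\preceq\Big(2h+\frac4m\Big)I . \tag{6}
$$
Without conditioning on $u_0$,
$$
\widehat{\mathbb E}_S\big(UU^\top\mathbf 1\{h\le1/2\}\big)\preceq2\,\widehat{\mathbb E}_S(uu^\top)=\frac2mI . \tag{7}
$$

Gaussian regression and Gram–Schmidt orthogonalisation give $Z=B_SY_S+W_S\xi$. Here $\xi$ has independent standard normal coordinates and is independent of $Y_S$, and each row of $W_S$ has finitely many non-zero entries. Stack the $m$ copies of $\xi$ into $\Xi_S$, which is independent of $\mathbf Y_S$. With $y=Y_S^u$,
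$$
Z^u=B_Sy+W_S\Xi_S^\top u,\qquad Z^{u'}=B_Sy+W_S\Xi_S^\top u' . \tag{8}
$$
The law of $U$ depends on the data only through $\mathbf Y_S$. Given $\mathbf Y_S$ and an orthonormal pair $U$, the two vectors in (8) are therefore independent draws from the law of $Z$ given $Y_S=y$. Also, given $\mathbf Y_S$, the variable $D\wedge M$ has the form $\varphi(U,U^\top\Xi_S)$ required by Lemma 1.

### A.3 Adaptive Measurements of a Uniform Vector

**Lemma 10.** *Fix $\mathbf Y$ and $\pi\in\mathcal A(\Pi)$. In Algorithm 1, $\widehat{\mathbb E}_\pi h^2\le3d^2/m^2$, and the event $h>1/2$ has probability at most $6/m$. The law of the mixed record is within squared Hellinger distance $Cd/m$ of the law of $H_\pi$ under $Y\sim\mathcal N(0,\widehat\Sigma)$, where $\widehat\Sigma=\mathbf Y^\top\mathbf Y/m$.*

*Proof.* Run $\pi$ on $Y^x$ for $x\in\mathbb R^m$. Orthonormalise the requested columns of $\mathbf Y$ in order, skipping dependent ones. After $\pi$ stops, continue with standard basis vectors until there are $d$ orthonormal vectors $e_1,\dots,e_d$. Put $\xi_t=e_t^\top x$. Each $e_t$ is a function of $\xi_1,\dots,\xi_{t-1}$, the record is a function of $\xi_1,\dots,\xi_d$, and $\|P_{S_\pi}x\|^2\le\sum_t\xi_t^2$.

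Let $x$ be uniform on the sphere. By induction, given $\xi_1,\dots,\xi_t$, its component orthogonal to $e_1,\dots,e_t$ is uniform on the sphere of squared radius $1-\sum_{s\le t}\xi_s^2$ in that complement. Hence $(\xi_1,\dots,\xi_d)$ has the law of $(x_1,\dots,x_d)$. The same conclusion holds for $x\sim\mathcal N(0,I/m)$, in which case $Y^x\sim\mathcal N(0,\widehat\Sigma)$.

It follows that $h$ is bounded by a $\operatorname{Beta}\{d/2,(m-d)/2\}$ variable. This has second moment $d(d+2)/\{m(m+2)\}$, mean at most $1/4$ and variance at most $3/(8m)$. The first two claims follow, the second by Chebyshev's inequality.

Diaconis and Freedman (1987) bound the variation distance between the two laws of $(x_1,\dots,x_d)$ by $2(d+3)/(m-d-3)$ for $m\ge d+4$. Together with the trivial bound for $m\le16d$, this gives $L^1$ distance at most $Cd/m$. That distance dominates $\mathsf H^2$ and cannot increase on passing to the record. ∎

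### A.4 Stability of Adaptive Records

We prove Lemma 4. Put $\Sigma_\tau=(1-\tau)\Sigma+\tau\Sigma'$. For $S\in\Pi$, the matrices $\Sigma_{\tau,S}$ have a common range. Let $g_{\tau,S}$ be the Gaussian density on that range. By (1), the record has density
$$
g_\tau(S,y)=\mathbf 1\{y\in A_{\pi,S}\}\,g_{\tau,S}(y).
$$
We bound its Fisher information at a fixed $\tau\in(0,1)$.

Write $Y_a=b_a^\top G$, where $G\sim\mathcal N(0,I_N)$ and the $b_a$ are the columns of $\Sigma_\tau^{1/2}$. The range of $\Sigma_\tau$ contains that of $\Sigma'-\Sigma$, so there is a symmetric $\Delta$ with $\Sigma_\tau^{1/2}\Delta\Sigma_\tau^{1/2}=\Sigma'-\Sigma$. Let $O_S$ be the orthogonal projection onto the span of $\{b_a:a\in S\}$. The hypothesis gives
$$
\|O_S\Delta O_S\|_{\rm op}\le\eta/(1-\eta)\le2\eta,\qquad S\in\Pi .
$$
Differentiating the Gaussian density gives the score
$$
\partial_\tau\log g_\tau=\tfrac12\{G^\top O\Delta OG-\operatorname{tr}(O\Delta)\},\qquad O=O_{S_\pi}.
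$$

Let $e_t$ be the Gram–Schmidt unit vector added to the span at step $t\le d$. Set $e_t=0$ if none is added or the protocol has stopped. Let $\mathcal F_t$ be generated by the first $t$ steps. Then $e_t$ is $\mathcal F_{t-1}$-measurable, and $\xi_t=e_t^\top G$ is conditionally standard normal when $e_t\ne0$. Thus $G_t=\sum_{s\le t}\xi_se_s$ is a martingale with $G_d=OG$ and $\mathbb E\|G_d\|^2\le d$. The score equals
$$
\sum_{t\le d}\Big\{\xi_t\,e_t^\top\Delta G_{t-1}+\tfrac12(\xi_t^2-1)\,e_t^\top\Delta e_t\Big\}.
$$
The summands are martingale differences, so the Fisher information is
$$
J_\tau=\sum_t\mathbb E(e_t^\top\Delta G_{t-1})^2+\tfrac12\sum_t\mathbb E(e_t^\top\Delta e_t)^2 .
$$
The second term is at most $2d\eta^2$. For the first, note that $e_t^\top\Delta G_{t-1}=\mathbb E(e_t^\top\Delta G_d\mid\mathcal F_{t-1})$. Jensen's inequality bounds it by
$$
\mathbb E\sum_t(e_t^\top\Delta G_d)^2=\mathbb E\|O\Delta OG_d\|^2\le4d\eta^2 .
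$$
Hence $J_\tau\le6d\eta^2$. Minkowski's inequality gives
$$
\mathsf H\le\int_0^1\|\partial_\tau\sqrt{g_\tau}\|_2\,d\tau=\tfrac12\int_0^1\sqrt{J_\tau}\,d\tau\le\eta\sqrt{3d/2}.\qquad ∎
$$

## Appendix B. Proofs for Uniform Value Error

Theorems 2 and 3 both follow from a bound at a single truncation level.

**Lemma 11.** *There is a universal $C_1$ such that, for each fixed $M>0$, with probability at least $1-\delta/2$,*
$$
\big|\widehat{\mathbb E}_\pi(D\wedge M)-R(\pi)\big|\le C_1(\sigma^2/M+M\rho^2). \tag{9}
$$
*The bound holds simultaneously over $\Pi$ when $\rho=\rho_{\rm fix}$, and simultaneously over $\mathcal A(\Pi)$ when $\rho=\rho_{\rm ad}$.*

For the proof, let $v(S,y)$ and $w(S,y)$ be the first and second moments of $D\wedge M$ when $Z,Z'$ are independent copies of $B_Sy+W_S\xi$. These are functions of the record, and $0\le w/M\le v\le M$. Under the true law of any record $H_\pi$, (2) and the inequality $(D-M)_+\le D^2/M$ give
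$$
|\mathbb Ev-R(\pi)|\le\sigma^2/M,\qquad \mathbb E(w/M)^2\le\mathbb Ev^2\le\mathbb Ew\le\sigma^2 .
$$
It therefore suffices to prove
$$
\big|\widehat{\mathbb E}_\pi(D\wedge M)-\widehat{\mathbb E}_\pi v\big|\le\widehat{\mathbb E}_\pi w/M+CM\rho^2 \tag{10}
$$
and
$$
\pm\big(\widehat{\mathbb E}_\pi\psi-\mathbb E\psi\big)\le\mathbb E\psi^2/M+CM\rho^2 . \tag{11}
$$
Inequality (11) is needed with both signs for $\psi=v$, and with the plus sign for $\psi=w/M$.

### B.1 Fixed Protocols

Fix $S$ and condition on $\mathbf Y_S$. Let $\nu$ be the law of $(u,u')$ restricted to $\{h\le1/2\}$. By (7) and (8), inequality (5) applies with $\lambda=2/m$. On $\{h>1/2\}$ we have $D=0$ and $v\le M$, and this event has probability at most $6/m$. Hence (10) holds with remainder $2ML/m+6M/m$, except with probability $2e^{-L}$.

The rows of $\mathbf Y_S$ are independent and Gaussian. Applying (5) to them with $k=1$, uniform $\nu$ and $\lambda=1/m$ gives each instance of (11) with remainder $ML/m$. There are five events for each $S$, so the total failure probability is at most $5|\Pi|e^{-L}=\delta/2$.

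### B.2 Adaptive Protocols

We may assume that $\rho=\rho_{\rm ad}\le1/11$. Otherwise (10) and (11) are immediate, since their left sides are at most $M$.

**Posterior variances.** Write $du$ for the uniform probability measure on the sphere. Put $h_S(u)=\|P_Su\|^2$ and $\lambda_S(u)=2h_S(u)+4/m$. Let $\widehat v_S(u)=\widehat{\mathbb E}_S(D\wedge M\mid P_Su)$, computed for the fixed protocol $S$ from the conditional law in Appendix A.2. When $h_S(u)\le1/2$, define
$$
T_S^\pm(u)=\frac{\pm\{\widehat v_S(u)-v(S,Y_S^u)\}-w(S,Y_S^u)/M}{M\lambda_S(u)} .
$$
Set $T_S^\pm(u)=0$ otherwise.

For fixed $S$ and $u$, condition on $\mathbf Y_S$ and apply Lemma 1 to the conditional law of the pair, using (6) and (8). This gives $\mathbb E\exp T_S^\pm(u)\le1$, where the expectation is over the calibration data. Put $\Gamma(u)=\max\{0,\max_{S,\pm}T_S^\pm(u)\}$. By Fubini's theorem, $\mathbb E\int e^\Gamma du\le3|\Pi|$. Except with probability $3|\Pi|e^{-L}$, we therefore have $\int e^\Gamma du\le e^L$. Since $\log^2$ is concave on $[e,\infty)$, on this event
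$$
\int\Gamma^2du\le\int\log^2(e^{1+\Gamma})\,du\le(1+L)^2\le4L^2 . \tag{12}
$$
The event does not depend on any protocol.

Now take any $\pi$, and let $S(u)$ be its final set on $Y^u$. By (1), the event $\{S(u)=S\}$ depends on $u$ only through $P_Su$. Summing over $S$ gives
$$
\widehat{\mathbb E}_\pi(D\wedge M)=\int\widehat v_{S(u)}(u)\,du .
$$
By the definition of $\Gamma$, for every $S$ and $u$,
$$
|\widehat v_S(u)-v(S,Y_S^u)|\le w(S,Y_S^u)/M+M\lambda_S(u)\Gamma(u)+M\mathbf 1\{h_S(u)>1/2\}.
$$
Set $S=S(u)$ and integrate. Lemma 10 bounds the $L^2(du)$ norm of $\lambda_{S(u)}(u)$ by $8d/m$. With (12) and the Cauchy–Schwarz inequality, the last two terms contribute at most $16MdL/m+6M/m$. This proves (10) for all $\pi$.

**The law of the record.** Let $\Sigma=\operatorname{Cov}(Y)$. For $r\le m$, the singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this on the range of each $\Sigma_S$ with $t=\sqrt{2L}$. Except with probability $2|\Pi|e^{-L}$, the pair $(\Sigma,\widehat\Sigma)$ satisfies the hypothesis of Lemma 4 with
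$$
\eta=3\sqrt{3(d+L)/m}\le1/2 .
$$
By Lemmas 4 and 10, the true law $P$ and the mixed law $Q$ of the record then satisfy
$$
\mathsf H(P,Q)\le C\rho\qquad\text{for every }\pi. \tag{13}
$$
We have $|dQ-dP|\le2\sqrt{dP}\,|\sqrt{dQ}-\sqrt{dP}|+(\sqrt{dQ}-\sqrt{dP})^2$. For $0\le\psi\le M$, it follows that
$$
|\widehat{\mathbb E}_\pi\psi-\mathbb E\psi|\le2\mathsf H\sqrt{\mathbb E\psi^2}+M\mathsf H^2\le\mathbb E\psi^2/M+2M\mathsf H^2 .
$$
This proves (11). The total failure probability is again at most $\delta/2$, which completes the proof of Lemma 11. ∎

### B.3 Trimming and Normalisation

Set $C_0=6C_1$, $M_0=\sigma/\rho$ and $e_0=3C_1\sigma\rho$, so that $\alpha=2e_0/M_0$. The function $\Psi(M)=\widehat{\mathbb E}_\pi(D\wedge M)$ is concave and non-decreasing. By Lemma 11, with probability at least $1-\delta$, both $\Psi(M_0)$ and $\Psi(2M_0)$ are within $e_0$ of $R(\pi)$ for every protocol under consideration.

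Taking $M=M_0$ in (3) gives $\widehat R(\pi)\ge R(\pi)-3e_0$. By concavity, the slope of $\Psi$ beyond $2M_0$ is at most $2e_0/M_0=\alpha$. The supremum in (3) can thus be restricted to $M\le2M_0$, which gives $\widehat R(\pi)\le R(\pi)+e_0$.

All risks, including $R(\varnothing)=V$, are therefore estimated within $\theta V$, where $\theta=18C_1\sqrt\kappa\,\rho$. If $\theta\le1/2$, then $R(\pi)\le V$ implies that the value error is at most $2\theta/(1-\theta)\le4\theta$. If $\theta>1/2$, the error is at most $1<2\theta$. This proves Theorems 2 and 3. ∎

### B.4 Transfer of Predictors

We may again assume that $\rho=\rho_{\rm ad}\le1/11$. Take $M=1/\rho$. Let $\mu(S,y)=\mathbb Ef(B_Sy+W_S\xi)$, and let $\widehat\mu_S(u)$ be the conditional mean of $f(Z^u)$ given $P_Su$ and the data.

Repeat the first part of Appendix B.2 with the single vector $u$ in place of the pair and $f(Z^u)$ in place of $D\wedge M$. The conditional second-moment matrix of $u$ is at most $\lambda_S(u)I$ for every value of $h$, and the second moment of $f$ is at most $1$. Except with probability $3|\Pi|e^{-L}$, for every $\pi$,
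$$
\int\big|\widehat\mu_{S(u)}(u)-\mu(S(u),Y^u_{S(u)})\big|\,du\le1/M+16MdL/m\le17\rho .
$$
By (1), $\widehat{\mathbb E}_\pi\{\psi f(Z^u)\}$ is thus within $17\rho$ of $\widehat{\mathbb E}_\pi(\psi\mu)$, for every $\psi$.

By (13), the mixed and true expectations of the bounded function $\psi^2-2\psi\mu$ differ by at most $C\rho$. By (5), those of $f^2$ differ by at most $1/M+ML/m\le2\rho$, except with probability $2e^{-L}$. The failure probabilities sum to at most $\delta$. Expanding the squared loss proves Theorem 6. ∎

## Appendix C. Proofs for the Lower Bounds

Each bound is proved under a prior on $K$, and so holds for at least one $K$. In Theorem 7, put $q=\lfloor N/d\rfloor\ge2$, so that $\log q\ge\frac12\log(N/d)$. The final claim of that theorem follows from parts (i) and (ii), because a near-maximiser of any estimated values has regret at most twice their uniform error plus an arbitrarily small tolerance.

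### C.1 Fixed Protocols

Choose $d$ disjoint blocks of $q$ actions. Let $T$ contain one uniformly chosen action from each block, independently. For independent standard normals $\theta,\xi_0,\dots,\xi_N$ and $0<\gamma\le1/2$, define
$$
Z_a=\frac{d^{-1/2}\theta+\xi_a}{\sqrt{1+1/d}}\quad(1\le a\le N),\qquad
Z_0=\frac{\theta+\chi}{\sqrt2},\qquad
\chi=\frac{\gamma}{\sqrt d}\sum_{a\in T}\xi_a+\sqrt{1-\gamma^2}\,\xi_0 .
$$
All variances equal one. The catalogue observes $Z_1,\dots,Z_N$. Adding actions cannot reduce value, so we may assume that $|\widehat S|=d$.

For $|S|=d$, put $x=|S\cap T|/d$. The readings $d^{-1/2}\theta+\xi_a$, $a\in S$, have inverse covariance $I-\mathbf 1\mathbf 1^\top/(2d)$. Their covariances with $Z_0$ are $(1+\gamma\mathbf 1\{a\in T\})/\sqrt{2d}$. Therefore
$$
Q(x):=\operatorname{Var}\{\mathbb E(Z_0\mid Z_S)\}=\tfrac14+\tfrac12\gamma x+\tfrac12\gamma^2(x-x^2/2).
$$
Posterior replicates of $Z_0$ have correlation $Q(x)$, so $\mathcal I(S)=\frac2\pi\arcsin Q(x)$. The regret is thus at least $\gamma(1-x)/\pi$.

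Let $P_0$ be the model with $\gamma=0$, in which $T$ is independent of the data. Even if $(\theta,\xi_1,\dots,\xi_N,\chi)$ is revealed, the Kullback–Leibler divergence from $P_0$ is $-\frac12\log(1-\gamma^2)\le\gamma^2$ per unit. For $s>0$, the variational inequality for relative entropy and independence across blocks give
$$
s\,\mathbb E|\widehat S\cap T|\le m\gamma^2+\log\mathbb E_0e^{s|\widehat S\cap T|}\le m\gamma^2+(e^s-1)d/q .
$$
Take $s=\frac12\log q$ and $\gamma^2=\min\{1/4,\,d\log q/(20m)\}$. Since $e^s-1\le se^s$, we get $\mathbb Ex\le0.1+q^{-1/2}<0.81$. Hence $x\le0.9$ with probability at least $0.1$. This proves Theorem 7(i). ∎

### C.2 Adaptive Protocols

The next two proofs share a model with $k$ blocks of $q$ coordinates. Let $Z_0$, the coordinates of $x\in\mathbb R^k$, and the $\xi_{ji}$ be independent standard normals. The trajectory consists of $Z_0$, $x$ and
$$
Z_{ji}=\beta_{ji}^\top x+\xi_{ji},\qquad 1\le j\le k,\quad 1\le i\le q .
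$$
Every coordinate can be measured. Under the prior, the $\beta_{ji}$ are independent $\mathcal N(0,\gamma^2I_k)$.

Let $\mathbf X$ contain the $m$ calibration copies of $x$, and let $\bar\beta_{ji}$ be the posterior means. Given $\mathbf X$, these are independent centred Gaussian vectors with covariance
$$
\gamma^2I-(\gamma^{-2}I+\mathbf X^\top\mathbf X)^{-1}\preceq\gamma^4\mathbf X^\top\mathbf X .
$$
Gaussian conjugacy thus gives two facts about a new unit.

(a) Given the calibration data, $x$ and $Z_0$, the $Z_{ji}$ are independent $\mathcal N(\bar\beta_{ji}^\top x,s^2)$. The scale $s\ge1$ depends only on $(\mathbf X,x)$.

(b) Given $(\mathbf X,x)$, the $\bar\beta_{ji}^\top x$ are independent $\mathcal N(0,\tau^2)$, where $\tau\le\gamma^2\|\mathbf Xx\|$. In particular, $\mathbb E\tau\le\gamma^2\sqrt{mk}$.

For Theorem 7(ii), take $k=\lfloor(d-1)/2\rfloor\ge d/4$. Then $1+k+kq\le N$, and we pad the catalogue with independent coordinates. For each array $b=(b_{ji})$ of vectors in $\mathbb R^k$, define $\pi_b$ as follows. It reads $x$. In each block it then reads the coordinate maximising $b_{ji}^\top x$, with ties broken by index. It finally reads $Z_0$ if and only if these $k$ readings have a positive sum. Let $\mathcal A_0$ consist of the $\pi_b$ with rational $b$.

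Since $Z_0$ is independent of all other coordinates, the value is the probability that $Z_0$ is read. With $i_j(x)$ the chosen indices and $\Phi$ the standard normal distribution function,
$$
\mathcal I(\pi_b)=\mathbb E_x\Phi\Big(k^{-1/2}\sum_j\beta_{j,i_j(x)}^\top x\Big). \tag{14}
$$
Put $t=\gamma k\sqrt{\log q}$. The maximum of $q$ independent standard normals has mean at least $c\sqrt{\log q}$, and the maximum of their absolute values has $L^3$ norm at most $C\sqrt{\log q}$.

By dominated convergence, the supremum over $\mathcal A_0$ is almost surely at least $\mathcal I(\pi_\beta)$. For $\pi_\beta$, the argument $W$ of $\Phi$ in (14) satisfies $\mathbb EW\ge ct$ and $\mathbb E|W|^3\le Ct^3$ under the prior. Since $\Phi(z)\ge\frac12+(z-|z|^3/6)/\sqrt{2\pi}$,
$$
\mathbb E\sup_{\pi\in\mathcal A_0}\mathcal I(\pi)\ge\tfrac12+ct-Ct^3 .
$$
For any selection rule, (a) and (b) give
$$
\mathbb E\,\mathcal I(\widehat\pi)\le\mathbb E\,\Phi\Big(k^{-1/2}\sum_j\max_i|\bar\beta_{ji}^\top x|\Big)\le\tfrac12+C\gamma\sqrt m\,t .
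$$
Choose $\gamma=c'\min\{m^{-1/2},(k\sqrt{\log q})^{-1}\}$ with a sufficiently small universal $c'$. The expected regret is then at least $ct$, where $t=c'\min\{k\sqrt{\log q/m},1\}$.

By (14), the regret is at most $Ck^{-1/2}\sum_j\mathbb E_x\max_i|\beta_{ji}^\top x|$, so its second moment is at most $Ct^2$. The Paley–Zygmund inequality completes the proof of Theorem 7(ii). ∎

### C.3 Unrestricted Adaptive Design

Use the model of Appendix C.2 with $q=2$ and $\gamma=\min\{1/k,1/(2\sqrt m)\}$, and now put $t=\gamma k\le1$. Each $Z_{ji}$ costs $1$, each other coordinate costs $1/(2k+2)$, and the budget is $(3k+1)/2$. A set is feasible exactly when it contains at most $3k/2$ of the $Z_{ji}$. The target is
$$
\Theta=\operatorname{sgn}(Z_0)\prod_{j=1}^k\operatorname{sgn}\max(Z_{j1},Z_{j2}).
$$
It is a fair sign, so $\kappa=1$ and $\mathcal I(\pi)=\mathbb E\{\mathbb E(\Theta\mid H_\pi)^2\}$. Reading $Z_0$ and $x$ first preserves feasibility and cannot reduce value, so we assume that every protocol does so.

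For independent standard normals $g_1,g_2$ and $a\ge0$, put
$$
F(a)=\mathbb E\Phi\{a\max(g_1,g_2)\}=\frac12+\frac1\pi\arctan\frac a{\sqrt{2+a^2}} .
$$
The formula follows by writing the maximum as $(g+|g'|)/\sqrt2$ for independent standard normals $g,g'$. The function $F$ increases from $1/2$ to $3/4$. With $c_0=\sqrt2/\pi$, it satisfies $c_0a-Ca^3\le2F(a)-1\le c_0a$.

For $r\in[1/2,3/4]$, the Berry–Esseen theorem shows that every point mass of $B\sim\operatorname{Bin}(k,r)$ is $O(k^{-1/2})$, and that
$$
\mathbb P(B\ge k/2)=\Phi\{\sqrt k(2r-1)\}+O(k^{-1/2}). \tag{15}
$$
Here we used $\Phi(z/\sqrt{1-z^2/k})=\Phi(z)+O(1/k)$ for $0\le z\le\sqrt k/2$.

**A protocol that knows $\beta$.** In each block, read first the coordinate with the larger $\beta_{ji}^\top x$. Read the other only if the first is negative, and stop if the budget is exhausted. If at least $k/2$ of the preferred coordinates are positive, the protocol determines $\Theta$. Under the prior and given $x$, their number is $\operatorname{Bin}\{k,F(\gamma\|x\|)\}$. We have $\mathbb E\big|\|x\|/\sqrt k-1\big|\le\sqrt{2/k}$ and $\sqrt k\,\gamma^3\mathbb E\|x\|^3\le C/k$. By (15), the expected value of this protocol is at least $\Phi(c_0t)-C/\sqrt k$.

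**A selected protocol.** Call a block unresolved if the protocol has seen no positive reading in it and has not read both coordinates. Let $n_0$ be the final number of unresolved blocks.

A fourth-moment bound and a union bound show that all $|\beta_{ji}^\top x|\le1/4$, except with probability $C/k$. On that event, given $\beta$ and the record, the unread coordinates are independent, and each is positive with probability in $[0.4,0.6]$. The factor of $\Theta$ from an unresolved block then has conditional mean at most $0.68$ in absolute value. Since $0.68^2<1/2$,
$$
\mathbb E\,\mathcal I(\widehat\pi)\le\mathbb E\,2^{-n_0}+C/k .
$$
Let $J$ count the blocks whose first reading is positive. Any other resolved block uses two readings. Thus $2(k-n_0)-J\le3k/2$, that is, $n_0\ge\frac12(k/2-J)_+$.

Condition as in (a). Attach an independent uniform variable to each block, and generate the first reading in that block from it by the quantile transform. This shows that $J$ is stochastically dominated by a sum of independent Bernoulli variables with means $\max_i\Phi(\bar\beta_{ji}^\top x/s)$. By (b), given only $(\mathbf X,x)$, that sum is $\operatorname{Bin}\{k,F(\tau/s)\}$.

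Using (15), the bound on point masses and the concavity of $\Phi$ on $[0,\infty)$, we obtain
$$
\mathbb E\,\mathcal I(\widehat\pi)\le\Phi(c_0\sqrt k\,\mathbb E\tau)+C/\sqrt k\le\Phi(c_0t/2)+C/\sqrt k .
$$
Finally, $\Phi(c_0t)-\Phi(c_0t/2)\ge ct\ge c\min\{1,d/\sqrt m\}$. This proves Theorem 8. ∎

### C.4 Weaker Forms of Calibration

For Proposition 9(i), write $p=2q+4$. Let $W$ and $W'$ be standard normal vectors in $\mathbb R^2$, and let $\vartheta$ be the polar angle of $W'$. The variables $X_j=\|W'\|\sin(\vartheta-\pi j/q)$, $0\le j\le q$, are unit-variance linear forms in $W'$. For signs $s_1,\dots,s_q$, let $Z$ consist of $W$, $-W$ and the pairs $(s_jX_{j-1},-s_jX_j)$.

The signs in pair $j$ cancel unless $\vartheta$ lies in the arc $(\pi(j-1)/q,\pi j/q)$ or in the opposite arc. On these two arcs, $\Theta$ equals $\frac12+s_j/p$ and $\frac12-s_j/p$, respectively. Hence $\kappa=1$.

If $W'$ is independent of $W$, observing $(Z_1,Z_2)=W$ has value $0$. If $W'=W$, it has value $1$. In the second case, draw the $s_j$ independently and uniformly. Unless two of the $n$ units fall in the same pair of arcs, the variables $p(\Theta-\frac12)$ are independent fair signs given the readings, exactly as in the first case. The two data laws are thus within total variation $n^2/(2q)$. The two success probabilities sum to at most $1+n^2/(2q)$, which proves (i).

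For (ii), let $K_{12}=1-t$ with $0\le t\le1/2$. Then $\kappa=1/\mathbb P(Z_1Z_2>0)\le2$. The arcsine formula applied to posterior replicates gives
$$
1-\mathcal I=\frac{\arccos\{(1-t)^2\}}{\pi+2\arcsin(1-t)}\ge\frac{\sqrt{2t}}{2\pi},
$$
and $\mathcal I=1$ at $t=0$. The noisy calibration covariance has fixed eigenvectors and eigenvalues $3-t$ and $1+t$. Its Kullback–Leibler divergence from the case $t=0$ is at most $t^2$ per unit. For $t=1/(2\sqrt m)$, Pinsker's inequality puts the two data laws within total variation $1/2$, while their values differ by at least $cm^{-1/4}$. ∎
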